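# How many permutations does Generalized Parallel Tempering need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized Parallel Tempering, introduced by Latz, Madrigal-Cianci, Nobile and Tempone, runs $K$ tempered chains and draws, at each iteration, a permutation from a prescribed set $S_K$. We determine how its efficiency depends on the size of this set, on ladders whose neighbouring temperatures remain distinguishable. For the weighted algorithm, the round-trip rate is $O(\log|S_K|/(K^2\log K))$ for every posterior, every choice of reversible kernels and every $S_K$. On a class of multi-modal problems, the best spectral gap attainable with at most $M$ permutations has exact order $\log M/(K^3\log K)$, for all $K^5\le M\le K!$. Thus polynomially many permutations give rapid mixing, but a constant fraction of the optimal efficiency requires a power of $K!$. The unweighted algorithm behaves differently. Its swap is exact only when $S_K$ is a subgroup, and rapid mixing then requires $\exp(\Omega(K/\log^2K))$ permutations.

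## 1 Introduction

Parallel Tempering (PT) samples a multi-modal posterior by running $K$ chains at increasing temperatures and exchanging their states. It works when states travel often between the cold end of the ladder and the hot end, where they can change mode. Infinite Swapping [7, 18] accelerates this traffic by averaging over all assignments of states to temperatures.

Latz, Madrigal-Cianci, Nobile and Tempone [12] brought this idea to discrete-time samplers for Bayesian inverse problems. Their Generalized Parallel Tempering (GPT) has an unweighted version (UGPT), which permutes states, and a weighted version (WGPT), which permutes dynamics. Both draw a permutation from a set $S_K$ without rejection, after computing $|S_K|$ weights. The experiments in [12] use all $K!$ permutations with $K\le5$, and smaller sets are recommended for larger $K$. This raises the question of how much efficiency a set of a given size can retain.

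Existing analyses do not address it. The spectral gap bounds in [12] do not improve as $S_K$ grows. The bounds for standard PT in [13, 19, 20, 22] and the round-trip analysis in [21] concern exchanges that can be composed to reach every permutation. Partial Infinite Swapping [6, 7] also reaches every permutation, by alternating between subgroups. Averaging over a group, and the relation between permuting states and permuting dynamics, are studied in [3, 5]. We know of no earlier bound that quantifies the best possible efficiency in terms of $|S_K|$.

We prove three results, for ladders on which consecutive tempered posteriors are at total variation distance at least a constant.

1. For every posterior and all reversible kernels, WGPT completes at most $C\log(2|S_K|)/(K^2\log K)$ round trips per iteration (Theorem 1).
2. On a class of multi-modal problems, the largest spectral gap of WGPT over sets of at most $M$ permutations has order
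$$\frac1{K^2}\cdot\frac{\log M}{\log K!},\qquad K^5\le M\le K!.$$
For symmetric modes, the smallest asymptotic variance of the estimated mode probability has order $K\log K!/\log M$. One explicit family of sets attains both (Theorem 2).
3. The UGPT swap preserves the target only if $S_K$ is a subgroup (Proposition 1), which corrects a statement in [12]. For a subgroup, some cut of the ladder is crossed with probability at most $CK\exp(-c\sqrt{K/\log|S_K|})$ per swap (Theorem 3).

A single state diffusing along the ladder makes of order $K^{-2}$ round trips per iteration, and recording its position takes about $\log K$ bits. The first two results therefore say that $S_K$ can carry $\log|S_K|/\log K$ such states, and that no correlated motion does better. The proof treats the chains as noisy observations of the permutation and compares the information that they carry at different resolutions.

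Section 2 fixes the notation. Section 3 describes the two algorithms and the sets that will prove optimal. Section 4 contains the main theorems, and Section 5 concludes. A path argument is deferred to the Appendix.

## 2 Problem setting

### 2.1 Notation

We write $[K]=\{1,\dots,K\}$ and denote its symmetric group by $\mathscr S_K$. The overlap of two probability measures is $\eta(\nu,\nu')=1-\mathrm{TV}(\nu,\nu')$. For a reversible Markov operator $P$, set
$$\mathcal E(F)=\langle F,(I-P)F\rangle,\qquad \mathrm{Gap}(P)=\inf_F\frac{\mathcal E(F)}{\mathrm{Var}(F)}.$$
Let $v(H)\in[0,\infty]$ be the asymptotic variance of the ergodic average of $H$ along the stationary chain. If $P$ is positive semidefinite, then $\mathrm{Gap}(P)$ is the $L_2$-spectral gap used in [12], and the spectral theorem gives
$$\sup_F\frac{\mathrm{Cov}(H,F)^2}{\mathcal E(F)}\le v(H)\le2\sup_F\frac{\mathrm{Cov}(H,F)^2}{\mathcal E(F)}.\tag{1}$$

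### 2.2 Tempered posteriors

Let $\mu_{\rm pr}$ be a prior on a separable Banach space $\Theta$, and let $\Phi:\Theta\to\mathbb R$ be the potential, that is, the negative log-likelihood. Given inverse temperatures $1=\beta_1>\dots>\beta_K\ge0$, define $\mu_k$ by
$$\pi_k=\frac{d\mu_k}{d\mu_{\rm pr}}=\frac{e^{-\beta_k\Phi}}{Z(\beta_k)},\qquad Z(\beta)=\int e^{-\beta\Phi}\,d\mu_{\rm pr},$$
where each $Z(\beta_k)$ is assumed finite. We call $k$ a *level*. The posterior is $\mu_1$. Level $k$ has a $\mu_k$-reversible kernel $p_k$, with operator $P_k$.

## 3 Generalized Parallel Tempering with a prescribed set

### 3.1 The weighted algorithm

Let $S_K\subseteq\mathscr S_K$ be non-empty. We call the components of $\boldsymbol\theta\in\Theta^K$ *replicas*. A permutation $\sigma$ assigns level $\sigma(i)$ to replica $i$. Put
$$\boldsymbol\mu_\sigma=\bigotimes_i\mu_{\sigma(i)},\qquad \mathbf p_\sigma=\bigotimes_ip_{\sigma(i)},\qquad w_\sigma(\boldsymbol\theta)=\frac{\prod_i\pi_{\sigma(i)}(\theta_i)}{\sum_{\rho\in S_K}\prod_i\pi_{\rho(i)}(\theta_i)}.$$
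From $\boldsymbol\theta^n$, WGPT draws $\sigma_n\in S_K$ with probabilities $w_\sigma(\boldsymbol\theta^n)$, and then draws $\boldsymbol\theta^{n+1}\sim\mathbf p_{\sigma_n}(\boldsymbol\theta^n,\cdot)$. Its operator is $\mathbf P^{\rm(W)}$.

Throughout, $\mathbb P$ denotes the law under which $\sigma$ is uniform on $S_K$, $\boldsymbol\theta\sim\boldsymbol\mu_\sigma$, and $\boldsymbol\theta'\sim\mathbf p_\sigma(\boldsymbol\theta,\cdot)$. Then $w_\sigma(\boldsymbol\theta)$ is the conditional law of $\sigma$ given $\boldsymbol\theta$, so $(\boldsymbol\theta,\boldsymbol\theta')$ is one stationary step of WGPT. This pair is exchangeable given $\sigma$. Hence the chain is reversible, as shown in [12], and
$$\mathcal E(F)=\tfrac12\mathbb E\big(F(\boldsymbol\theta)-F(\boldsymbol\theta')\big)^2=\frac1{|S_K|}\sum_{\sigma\in S_K}\langle F,(I-\mathbf P_\sigma)F\rangle_{\boldsymbol\mu_\sigma}\le2\,\mathbb E\,\mathrm{Var}(F\mid\sigma).\tag{2}$$

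The posterior mean of $\mathcal Q$ is estimated by the ergodic average of
$$\widehat{\mathcal Q}(\boldsymbol\theta)=\sum_{\sigma\in S_K}w_\sigma(\boldsymbol\theta)\,\mathcal Q(\theta_{\sigma^{-1}(1)})=\mathbb E\big[\mathcal Q(\theta_{\sigma^{-1}(1)})\mid\boldsymbol\theta\big].$$
This has mean $\mu_1(\mathcal Q)$ for every $S_K$, and it is the estimator of [12] when $S_K$ is a group. The requirement in [12] that $S_K$ be closed under inversion is not needed here, and we do not impose it on WGPT.

**Definition 1 (Round-trip rate).** An *ascent* of replica $i$ is a time interval $[n,n']$ with $\sigma_n(i)=1$, $\sigma_{n'}(i)=K$, and neither level assigned to $i$ in between. Every round trip contains one ascent. Let $R_N$ count the ascents of all replicas up to time $N$ in the stationary chain. The *round-trip rate* is $\tau(S_K)=\limsup_N\mathbb E R_N/N$.

### 3.2 The unweighted algorithm

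UGPT targets $\boldsymbol\mu=\bigotimes_k\mu_k$, with density $\boldsymbol\pi(\boldsymbol\vartheta)=\prod_k\pi_k(\vartheta_k)$. Write $\boldsymbol\vartheta_\rho=(\vartheta_{\rho(1)},\dots,\vartheta_{\rho(K)})$. For $S_K$ closed under inversion, the swapping kernel is
$$\mathbf q(\boldsymbol\vartheta,\cdot)=\sum_{\rho\in S_K}\frac{\boldsymbol\pi(\boldsymbol\vartheta_\rho)}{W(\boldsymbol\vartheta)}\,\delta_{\boldsymbol\vartheta_\rho},\qquad W(\boldsymbol\vartheta)=\sum_{\rho\in S_K}\boldsymbol\pi(\boldsymbol\vartheta_\rho).$$
The UGPT operator is $\mathbf P^{\rm(UW)}=\mathbf Q\,(\bigotimes_kP_k)\,\mathbf Q$.

In [12, Section 3.3] the swap is stated to be exact for every such $S_K$. The computation there cancels $W(\boldsymbol\vartheta)$ against $W(\boldsymbol\vartheta_\rho)$. As with other informed proposals [23], these sums differ in general. They agree for groups, which covers all experiments in [12].

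**Proposition 1.** *Suppose that the law of $\Phi$ under $\mu_{\rm pr}$ has a Lebesgue density. Then $\mathbf q$ leaves $\boldsymbol\mu$ invariant if and only if $S_K$ is a subgroup.*

*Proof.* The product prior is invariant under permutations, and $S_K=S_K^{-1}$. Invariance of $\boldsymbol\mu$ is therefore equivalent to
$$\sum_{\rho\in S_K}\frac{\boldsymbol\pi(\boldsymbol\vartheta_\rho)}{W(\boldsymbol\vartheta_\rho)}=1\quad\text{a.e.}$$
For a subgroup, $W(\boldsymbol\vartheta_\rho)=W(\boldsymbol\vartheta)$, so this holds for any prior.

Conversely, the identity says that $1/W$ is harmonic for $\mathbf q$ on almost every finite orbit of $\langle S_K\rangle$. The kernel is irreducible on such an orbit, so the maximum principle gives $W(\boldsymbol\vartheta_\sigma)=W(\boldsymbol\vartheta)$ a.e., for each $\sigma\in S_K$. Thus
$$\sum_{\rho\in\sigma S_K}e^{-\sum_k\beta_kx_{\rho(k)}}=\sum_{\rho\in S_K}e^{-\sum_k\beta_kx_{\rho(k)}}$$
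on a set of $x\in\mathbb R^K$ of positive measure, and hence everywhere by analyticity. The $\beta_k$ are distinct, so these exponentials are linearly independent. It follows that $\sigma S_K=S_K$ for all $\sigma\in S_K$. ∎

When $S_K$ is a subgroup, a stationary UGPT swap can be realized under $\mathbb P$. Draw $\sigma'$ as a conditionally independent copy of $\sigma$ given $\boldsymbol\theta$. Then $\boldsymbol\theta_{\sigma^{-1}}\sim\boldsymbol\mu$ and $\boldsymbol\theta_{\sigma'^{-1}}\sim\mathbf q(\boldsymbol\theta_{\sigma^{-1}},\cdot)$. The swap moves the state at level $\sigma(i)$ to level $\sigma'(i)$.

### 3.3 A family of small sets

Let $K=2n$. Replicas $2j-1,2j$ form *packet* $j$, and levels $2p-1,2p$ form *position* $p$. An *arrangement* puts one packet in each position, either straight or reversed. Distinct arrangements are distinct permutations. We use reversal to mark the packets that are free to travel.

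Fix $2\le m\le n/2$. Call packets $1,\dots,m$ *couriers*. Split the other packets into $m$ *blocks* of consecutive packets, with sizes differing by at most one. If $b$ is the largest size, then $b\le n/m$ and every block has at least $b/2$ packets.

**Definition 2.** The set $S_K^{(m)}$ consists of the arrangements in which

- all couriers, and exactly one packet of each block, are reversed;
- the straight packets appear in increasing order;
- position 1 holds a courier.

The $2m$ reversed packets are called *walkers*. The *word* of an arrangement records, for each position, which courier or which block's walker occupies it. It has a blank if the packet there is straight.

**Example 1.** Take $n=6$, $m=2$, and blocks $B_1=\{3,4\}$, $B_2=\{5,6\}$. With bars denoting reversal, $(\bar2,3,\bar5,\bar1,6,\bar4)$ belongs to $S_{12}^{(2)}$. Its word is $(2,\cdot,B_2,1,\cdot,B_1)$.

An element of $S_K^{(m)}$ is specified by choosing, independently, a word and one walker from each block. In particular,
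$$|S_K^{(m)}|\le m\,n^{2m-1}b^m\le K^{3m-1}.\tag{3}$$

## 4 Efficiency of Generalized Parallel Tempering

### 4.1 Preliminaries

We use five known facts. In the first three, $\zeta_1,\zeta_2,\dots$ are finitely many independent variables, and $F$ is a square-integrable function of them.

**(F1)** If $F_j$ does not depend on $\zeta_j$, then $\mathrm{Var}(F)\le\sum_j\mathbb E(F-F_j)^2$. This is the Efron–Stein inequality.

**(F2)** For weights $\lambda_I\ge0$ on sets of indices,
$$\sum_I\lambda_I\mathrm{Var}\big(\mathbb E[F\mid\zeta_I]\big)\le\Big(\max_i\sum_{I\ni i}\lambda_I\Big)\mathrm{Var}(F).$$
This follows from the Hoeffding decomposition; compare [14].

**(F3)** Let $U$ be an average of $[0,1]$-valued functions, with each $\zeta_j$ entering at most a fraction $1/L$ of them. Then $\mathbb P(U\le\mathbb EU-x)\le e^{-2Lx^2}$. This is Finner's inequality [9] combined with Hoeffding's lemma; see also [10].

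**(F4)** Let $X$ be a bounded random vector and $Y_t=X+t^{-1/2}\xi$, with $\xi$ an independent standard Gaussian vector. Put $\phi_t(y)=\mathbb E[X\mid Y_t=y]$, $\Gamma_t(y)=\mathrm{Cov}(X\mid Y_t=y)$ and $e(t)=\mathbb E\,\mathrm{tr}\,\Gamma_t(Y_t)$. With $I(\cdot\,;\cdot)$ denoting mutual information and $\|\cdot\|$ the Frobenius norm [11, 17],
$$\nabla\phi_t=t\,\Gamma_t,\qquad I(X;Y_t)=\frac12\int_0^te(s)\,ds,\qquad e'(t)=-\mathbb E\|\Gamma_t(Y_t)\|^2.$$

**(F5)** For a uniformly random ordering of $n$ objects, $\mathrm{Var}(f)\le Cn^2\sum_{p<n}\mathbb E(f-f\circ s_p)^2$, where $s_p$ exchanges positions $p$ and $p+1$; see, e.g., [2].

From now on $\delta\in(0,1)$ is fixed. Positive constants $c,C$ depend only on $\delta$, and $K$ is at least a constant depending only on $\delta$.

### 4.2 A bound on the round-trip rate

The only hypothesis in this subsection is that the ladder has no redundant levels.

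**Assumption 1.** For all $k<K$, $\eta(\mu_k,\mu_{k+1})\le1-\delta$.

We first show that the potential of a replica reveals its level up to an error of order one.

**Proposition 2.** *Let Assumption 1 hold, and put $c_0=\delta^2/2$. There is a map $\kappa:\Theta\to[K]$, depending only on $\Phi$, such that*
$$\mu_k(\kappa=j)\le e^{-c_0|j-k|}\qquad(j,k\in[K]).\tag{4}$$
*Moreover, $\mathrm{TV}(\mu_j,\mu_k)\ge1-e^{-c_0}$ for $j\ne k$.*

*Proof.* The function $\psi=\log Z$ is convex. For $j<k$,
$$-\log\int\sqrt{\pi_j\pi_k}\,d\mu_{\rm pr}=\frac{\psi(\beta_j)+\psi(\beta_k)}2-\psi\Big(\frac{\beta_j+\beta_k}2\Big)=\frac12\int_{\beta_k}^{\beta_j}\min(\beta-\beta_k,\beta_j-\beta)\,\psi''(\beta)\,d\beta.$$
The last expression is superadditive over adjacent intervals. For $k=j+1$, the affinity $\int\sqrt{\pi_j\pi_k}\,d\mu_{\rm pr}$ is at most $\sqrt{1-\mathrm{TV}^2}\le e^{-c_0}$. It is therefore at most $e^{-c_0|j-k|}$ in general.

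Let $\kappa(\theta)$ be the smallest maximizer of $j\mapsto\pi_j(\theta)$. Then $\mu_k(\kappa=j)\le\mu_k(\pi_j\ge\pi_k)$, which is at most the affinity. The overlap is also at most the affinity, which gives the last claim. ∎

The next proposition is the main step. It locates all replicas approximately, using functions that fluctuate very little when $S_K$ is small. Observing a measure through a Gaussian channel and charging covariance to entropy is an idea we take from Eldan [8]. Here we choose among a logarithmic number of noise scales, which gains the factor $\log K$.

**Proposition 3.** *Let Assumption 1 hold. There are functions $h_1,\dots,h_K:\Theta^K\to[0,1]$, depending only on $(\Phi(\theta_j))_j$, such that*
$$\sum_i\mathbb E\,\mathrm{Var}(h_i\mid\sigma)\le C\,\frac{\log(2|S_K|)}{K^2\log K}.\tag{5}$$
*There is also an event $\mathcal N$, determined by $(\sigma,\boldsymbol\theta)$, with $\mathbb P(\mathcal N)\le Ce^{-c\sqrt K}$, outside which*
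$$h_i=1\ \text{ if }\sigma(i)\le K/8,\qquad h_i=0\ \text{ if }\sigma(i)>K/2.$$

*Proof.* Let $X_i=\kappa(\theta_i)$. These variables are independent given $\sigma$, and $\mathrm{Var}(X_i\mid\sigma)\le C$ by (4). We apply (F4) to $X$.

*Choice of scale.* Put $t_1=c_0/(2K)$. The chain rule and the Gaussian capacity bound give
$$I(X;Y_{t_1})\le I(\sigma;Y_{t_1})+I(X;Y_{t_1}\mid\sigma)\le\log|S_K|+\frac{t_1}2\sum_i\mathbb E\,\mathrm{Var}(X_i\mid\sigma)\le C\log(2|S_K|).$$
By (F4) and integration by parts,
$$\int_0^{t_1}\mathbb E\|\nabla\phi_t(Y_t)\|^2\,\frac{dt}t=-\int_0^{t_1}t\,e'(t)\,dt\le\int_0^{t_1}e(t)\,dt=2I(X;Y_{t_1}).$$
The interval $[K^{-3/2},t_1]$ has $dt/t$-measure at least $\frac14\log K$. We can therefore fix $t$ in it with
$$\mathbb E\|\nabla\phi_t(Y_t)\|^2\le C\,\frac{\log(2|S_K|)}{\log K}.\tag{6}$$
Define $g(x)=\mathbb E\,\phi_t(x+t^{-1/2}\xi)$ and $f=g(X)\in\mathbb R^K$.

*Fluctuations of $f$.* Let $d_j(x)=\mathbb E|\partial_j\phi_t(x+t^{-1/2}\xi)|^2$, and let $\mathbf e_j$ be the $j$th unit vector. A Gaussian change of measure gives
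$$\partial_jg(x+u\mathbf e_j)=\mathbb E\Big[\partial_j\phi_t(x+t^{-1/2}\xi)\,e^{u\sqrt t\,\xi_j-u^2t/2}\Big].$$
By Cauchy–Schwarz, its squared norm is at most $e^{u^2t}d_j(x)$. Since $t\le t_1$, we obtain for $|u|\le K$
$$|g(x+u\mathbf e_j)-g(x)|^2\le u^2e^{c_0|u|/2}\,d_j(x).\tag{7}$$

By (4), each level $k$ has a value $x_k^*$ with $\mu_k(\kappa=x_k^*)\ge c$ and $|x_k^*-k|\le C$. Let $X^{(j)}$ be $X$ with its $j$th coordinate replaced by $x^*_{\sigma(j)}$. Given $\sigma$, it is independent of $X_j$. Hence
$$\sum_i\mathrm{Var}(f_i\mid\sigma)\le\sum_j\mathbb E\big[|g(X)-g(X^{(j)})|^2\mid\sigma\big]\le C\sum_j\mathbb E\big[d_j(X^{(j)})\mid\sigma\big]\le C\sum_j\mathbb E\big[d_j(X)\mid\sigma\big].$$
The first inequality is (F1), and the second uses (7) and (4). The third holds because $X_j=x^*_{\sigma(j)}$ with conditional probability at least $c$. Finally, $\sum_j\mathbb E\,d_j(X)$ is the left side of (6).

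*Accuracy of $f$.* We have $f-X=\mathbb E[\phi_t(Y_t)-X\mid X]$ and
$$\phi_t(Y_t)-X=t^{-1/2}\big(\xi-\mathbb E[\xi\mid Y_t]\big).$$
Jensen's inequality gives $\mathbb E\exp(t(f_i-X_i)^2/16)\le\mathbb E\exp(\xi_i^2/4)=\sqrt2$. Let $\mathcal N$ be the event that $|f_i-\sigma(i)|>K/8$ for some $i$. Since $tK^2\ge\sqrt K$, this exponential moment and (4) give $\mathbb P(\mathcal N)\le Ce^{-c\sqrt K}$.

Now take $h_i=\chi(f_i)$, where $\chi$ equals 1 on $(-\infty,K/4]$, equals 0 on $[3K/8,\infty)$, and is linear in between. Its Lipschitz constant is $8/K$, so (5) follows. ∎

**Theorem 1 (Round trips of WGPT).** *Under Assumption 1, for all reversible kernels $p_k$ and every $S_K$,*
$$\tau(S_K)\le C\,\frac{\log(2|S_K|)}{K^2\log K}.$$

*Proof.* We use the identity between transition rate and capacity (compare [15]). Fix $i$, and put $U=\{h_i=1\}$ and $V=\{h_i=0\}$. Let $u(\boldsymbol\theta)$ be the probability that the chain started at $\boldsymbol\theta$ reaches $V$ before $U$. Then $u=0$ on $U$, $u=1$ on $V$, and $\mathbf P^{\rm(W)}u=u$ elsewhere.

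Call a time a *departure* if the chain is then in $U$ and reaches $V$ before returning to $U$. The probability of a departure at a given time is
$$\langle\mathbf 1_U,\mathbf P^{\rm(W)}u\rangle=\langle u-1,(I-\mathbf P^{\rm(W)})u\rangle=\mathcal E(u).$$
The function $1-h_i-u$ vanishes on $U\cup V$, so it is $\mathcal E$-orthogonal to $u$. Hence $\mathcal E(u)\le\mathcal E(h_i)$.

The ascents of replica $i$ are disjoint in time. Each contains a departure, unless $\mathcal N$ occurs at one of its endpoints. Over all replicas, each time is an endpoint of at most two ascents. Therefore
$$\tau(S_K)\le\sum_i\mathcal E(h_i)+2\,\mathbb P(\mathcal N),$$
and (2) and Proposition 3 complete the proof. ∎

### 4.3 Optimal spectral gap and variance of WGPT

We now consider problems on which tempering is needed and can succeed. The conditions are of the type introduced in [22]. Partition $\Theta$ into finitely many *modes* $\Theta_a$ of positive prior mass, and write $\mu_k^a=\mu_k(\cdot\mid\Theta_a)$. On $L_2(\mu_k)$, let $\Pi_k$ be conditional expectation given the mode if $k\le K-2$, and full expectation if $k\ge K-1$. Let $\varepsilon$ be the largest stationary probability that one step of $p_k$ changes the mode, over $k\le K/2$.

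**Assumption 2.**

- **C1.** Cold chains are trapped: $\varepsilon\le K^{-3}$, and some union $A$ of modes has $\delta\le\mu_1(A)\le1-\delta$.
- **C2.** Mode weights vary regularly: $|\log\mu_{k+1}(\Theta_a)-\log\mu_k(\Theta_a)|\le1/(\delta K)$ for all $k,a$.
- **C3.** Nearby levels overlap: $\eta(\mu_j^a,\mu_k^a)\ge\delta$ whenever $|j-k|\le2$.
- **C4.** Each chain mixes within modes, and the two hottest mix globally: $0\preceq P_k\preceq I-\delta(I-\Pi_k)$.

**Example 2.** Take the uniform prior on $[-2,2]$, the forward map $\theta\mapsto|\theta|$, the datum $1$, Gaussian noise of variance $2^{1-K}$, and $\beta_k=2^{1-k}$. The modes are the two signs, and $\mu_k^+$ is $N(1,2^{k-K})$ truncated to $[0,2]$. With $P_k=\Pi_k$, Assumptions 1 and 2 hold with $\varepsilon=0$ and with $\delta$ independent of $K$.

To analyse $S_K^{(m)}$, we define two kinds of *moves* between its elements:

- a *step* exchanges the packets in two adjacent positions, and has rate $\lambda=1$;
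- a *handover* changes the orientation of two packets of one block, and has rate $\lambda=1/b$.

A move is allowed only if its result lies in $S_K^{(m)}$. The rates $\lambda(\sigma,\sigma')$ are symmetric. Each move shifts four replicas by at most two levels, and the moves that shift a given replica have total rate at most 3.

Let $\mathbf a$ be the vector of modes of the replicas, and let $\nu_\sigma$ be its product law given $\sigma$. By C2, every move satisfies
$$\|\log(\nu_{\sigma'}/\nu_\sigma)\|_\infty\le C/K.\tag{8}$$
For a function $G(\sigma,\mathbf a)$, define
$$\Delta(\sigma,\sigma')=\nu_\sigma\big[(G(\sigma,\cdot)-G(\sigma',\cdot))^2\big],\qquad V_j(\sigma)=\min_H\nu_\sigma\big[(G(\sigma,\cdot)-H)^2\big].$$
The minimum is over functions $H$ that do not depend on the two modes in packet $j$. Write $V_{\rm top}$ and $V_{\rm bot}$ when $j$ is the packet in position $n$ and position 1, respectively. Finally, set
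$$\mathcal D(G)=\mathbb E\sum_{\sigma'}\lambda(\sigma,\sigma')\Delta(\sigma,\sigma')+\mathbb E\,V_{\rm top}(\sigma).$$

The next result shows that one WGPT iteration is at least as effective, up to a constant, as all these moves running in parallel.

**Proposition 4.** *Let C2–C4 hold and $S_K=S_K^{(m)}$. For square-integrable $F(\boldsymbol\theta)$, put $G=\mathbb E[F\mid\sigma,\mathbf a]$. Then*
$$\mathbb E(F-G)^2+\mathcal D(G)\le C\,\mathcal E(F).$$

*Proof.* Tensor products preserve the order of positive semidefinite operators. By C4,
$$\bigotimes_kP_k\preceq\bigotimes_k\big(I-\delta(I-\Pi_k)\big)\preceq I-\delta\Big(I-\bigotimes_k\Pi_k\Big).$$
Inserting this in (2) gives
$$\mathcal E(F)\ge\delta\big(\mathbb E(F-G)^2+\mathbb E\,V_{\rm top}\big).\tag{9}$$

Fix $\mathbf a$ and a move $\sigma\to\sigma'$, and let $I$ be the set of replicas that it shifts. Let $F_I$ be $F$ integrated over the replicas outside $I$, conditionally on $(\sigma,\mathbf a)$. Conditioning on $(\sigma',\mathbf a)$ gives the same function.

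By C3, both conditional laws of $\theta_I$ dominate $\delta^4\omega$ for some probability measure $\omega$. Whenever $\nu\ge\delta^4\omega$, Jensen's inequality gives $(\nu f-\omega f)^2\le\delta^{-4}\mathrm{Var}_\nu(f)$. Hence
$$\big(G(\sigma,\mathbf a)-G(\sigma',\mathbf a)\big)^2\le2\delta^{-4}\big(\mathrm{Var}(F_I\mid\sigma,\mathbf a)+\mathrm{Var}(F_I\mid\sigma',\mathbf a)\big).$$
Using (8), the symmetry of the rates, and then (F2), we obtain
$$\mathbb E\sum_{\sigma'}\lambda(\sigma,\sigma')\Delta(\sigma,\sigma')\le C\,\mathbb E\sum_{\sigma'}\lambda(\sigma,\sigma')\mathrm{Var}(F_I\mid\sigma,\mathbf a)\le C\,\mathbb E(F-G)^2.$$
Together with (9), this proves the claim. ∎

**Proposition 5.** *Let C2 hold and $S_K=S_K^{(m)}$. Every function $G(\sigma,\mathbf a)$ satisfies*
$$\mathbb E\,V_{\rm bot}\le C\,\frac{K^2}m\,\mathcal D(G),\qquad\mathrm{Var}(G)\le C\,\frac{K^3}m\,\mathcal D(G).$$

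The proof is given in the Appendix. We can now determine the optimal efficiency.

**Theorem 2 (Optimal sets for WGPT).** *Let Assumptions 1 and 2 hold, let $K$ be even, and let $K^5\le M\le K!$. Put $D=\log M/\log K$.*

1. *Every $S_K$ with $|S_K|\le M$ has $\mathrm{Gap}(\mathbf P^{\rm(W)})\le CD/K^3$.*
2. *If the mode is independent of $\Phi$ under the prior, every such $S_K$ also has $v(\widehat{\mathbf 1_A})\ge cK^2/D$.*
3. *There is an $m$ with $|S_K^{(m)}|\le M$ for which*
$$\mathrm{Gap}(\mathbf P^{\rm(W)})\ge\frac{cD}{K^3},\qquad v(\widehat{\mathcal Q})\le\frac{CK^2}D\,\mathrm{Var}_{\mu_1}(\mathcal Q)\quad\text{for all }\mathcal Q\in L_2(\mu_1).$$

The hypothesis of part 2 holds when the modes are images of one another under symmetries of the prior and the potential, as in Example 2.

*Proof.* Let $s=\mathbf 1_A-\mu_1(A)$ and $F_i=h_i\,s(\theta_i)$, with $h_i$ from Proposition 3. Note that $K\varepsilon+K\mathbb P(\mathcal N)\le C/K^2$ and $D\ge5$. By C4, $\mathbf P^{\rm(W)}$ is positive semidefinite, so (1) applies.

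*Part 1.* Write
$$F_i(\boldsymbol\theta)-F_i(\boldsymbol\theta')=\big(h_i(\boldsymbol\theta)-h_i(\boldsymbol\theta')\big)s(\theta_i)+h_i(\boldsymbol\theta')\big(s(\theta_i)-s(\theta_i')\big).$$
The second term vanishes unless replica $i$ changes mode at a level $k\le K/2$, or $\mathcal N$ occurs for $(\sigma,\boldsymbol\theta')$. Thus
$$\sum_i\mathcal E(F_i)\le2\sum_i\mathcal E(h_i)+K\varepsilon+K\mathbb P(\mathcal N)\le CD/K^2.$$
By C1 and C2, $\mathrm{Var}_{\mu_k}(s)\ge c$ for every $k$. Outside $\mathcal N$, we have $F_i=s(\theta_i)$ for the $\lfloor K/8\rfloor$ coldest replicas. Consequently,
$$\sum_i\mathrm{Var}(F_i)\ge\sum_i\mathbb E\,\mathrm{Var}(F_i\mid\sigma)\ge c\lfloor K/8\rfloor-K\mathbb P(\mathcal N)\ge cK.$$
The gap is at most the ratio of the two sums.

*Part 2.* Each $\pi_k$ is a function of $\Phi$. Under $\mathbb P$, the variables $s(\theta_i)$ are therefore i.i.d., centred, and independent of $(\sigma,h_1,\dots,h_K)$. Put
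$$F=\sum_iF_i,\qquad\widetilde F(\sigma,\boldsymbol\theta)=\sum_{i:\,\sigma(i)\le K/2}\mathbb E[h_i\mid\sigma]\,s(\theta_i).$$
Cross terms vanish, so
$$\mathbb E(F-\widetilde F)^2\le\sum_i\mathbb E\,\mathrm{Var}(h_i\mid\sigma)+K\mathbb P(\mathcal N).$$
Given $\sigma$, the increments $s(\theta_i)-s(\theta_i')$ are independent and centred. Hence $\mathbb E(\widetilde F(\sigma,\boldsymbol\theta)-\widetilde F(\sigma,\boldsymbol\theta'))^2\le K\varepsilon$. The triangle inequality now gives $\mathcal E(F)\le CD/K^2$. On the other hand,
$$\mathrm{Cov}(\widehat{\mathbf 1_A},F)=\mathbb E\big[s(\theta_{\sigma^{-1}(1)})F\big]=\mathrm{Var}_{\mu_1}(s)\,\mathbb E\,h_{\sigma^{-1}(1)}\ge c.$$
The claim follows from (1).

*Part 3.* Take $m=\min\{\lfloor n/2\rfloor,\lfloor(D+1)/3\rfloor\}$. Then $m\ge2$, and $|S_K^{(m)}|\le M$ by (3). Since $D\le K$, we also have $m\ge cD$. For any $F$, with $G$ as in Proposition 4, Propositions 4 and 5 give
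$$\mathrm{Var}(F)=\mathbb E(F-G)^2+\mathrm{Var}(G)\le C\,\frac{K^3}m\,\mathcal E(F).$$
This is the gap bound.

Next let $\mu_1(\mathcal Q)=0$, and let $H(\sigma,\cdot)$ be the minimizer defining $V_{\rm bot}(\sigma)$. Given $\sigma$, the variable $\mathcal Q(\theta_{\sigma^{-1}(1)})$ is centred and independent of $H$. Therefore
$$\mathrm{Cov}(\widehat{\mathcal Q},F)^2=\mathbb E\big[\mathcal Q(\theta_{\sigma^{-1}(1)})(F-H)\big]^2\le\mathrm{Var}_{\mu_1}(\mathcal Q)\big(\mathbb E(F-G)^2+\mathbb E\,V_{\rm bot}\big).$$
The last factor is at most $C(K^2/m)\mathcal E(F)$, and (1) completes the proof. ∎

### 4.4 Slow mixing of UGPT with a small group

By Proposition 1, UGPT cannot use the sets $S_K^{(m)}$. We show that no small group can replace them. For a group, the difficulty of identifying the level of a replica depends only on that level. A weak estimate can then be amplified by a vote. The first step below is a pinning argument as in [16], and amplification by votes over subsets is used for codes in [1].

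**Theorem 3 (Subgroups for UGPT).** *Let Assumption 1 hold, and let $S_K$ be a non-trivial subgroup. There is a level $k_0\le K/2$ such that a stationary swap moves some state between $\{1,\dots,k_0\}$ and its complement with probability at most*
$$CK\exp\Big(-c\sqrt{K/\log|S_K|}\Big).\tag{10}$$
*If C1 and C2 also hold, then*
$$\mathrm{Gap}(\mathbf P^{\rm(UW)})\le CK^2\exp\Big(-c\sqrt{K/\log|S_K|}\Big)+C\varepsilon.$$

*Proof.* Put $L=\lfloor c_1\sqrt{K/\log|S_K|}\rfloor$, where the small constant $c_1$ is fixed below. If $L=0$, the claims are trivial. Otherwise let $\ell=\lfloor(K-1)/L\rfloor$, so that $\ell+1\ge K/L$.

For $R\subset[K]\setminus\{i\}$ with $|R|=\ell$, define $u_{i,R}(k)=\mathbb P(\sigma(i)=k\mid\theta_R)$. Let $U_i(k)$ be its average over all such $R$. Then $\sum_kU_i(k)=1$.

*Few levels are hard to identify.* Reveal the replicas in a uniformly random order. Let $J_r$ be the mean information about $\sigma$ in the next replica, given the first $r$. The $J_r$ sum to at most $\log|S_K|$. They are non-increasing, because conditional independence gives
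$$I(\sigma;\theta_i\mid\theta_R)=I(\sigma;\theta_i)-I(\theta_R;\theta_i).$$
Thus $J_\ell\le L\log|S_K|/K$.

Given $\theta_R$, the law of $\theta_i$ is the mixture $\sum_ku_{i,R}(k)\mu_k$. Pinsker's inequality, the triangle inequality and Proposition 2 give
$$I(\sigma;\theta_i\mid\theta_R)\ge\frac12\,\mathbb E\sum_{k,k'}u_{i,R}(k)u_{i,R}(k')\,\mathrm{TV}(\mu_k,\mu_{k'})^2\ge c\,\mathbb E\big[1-u_{i,R}(\sigma(i))\big].$$
Averaging over $R$ and summing over $i$, we obtain
$$\sum_i\mathbb E\big[1-U_i(\sigma(i))\big]\le CL\log|S_K|.$$

For $\rho\in S_K$, the relabelling $(\sigma,\boldsymbol\theta)\mapsto(\sigma\rho,\boldsymbol\theta_\rho)$ preserves $\mathbb P$, because $S_K$ is a group. Moreover, $U_i$ evaluated at $\boldsymbol\theta_\rho$ equals $U_{\rho(i)}$ evaluated at $\boldsymbol\theta$. Hence
$$\alpha_k=\mathbb E\big[1-U_{\sigma^{-1}(k)}(k)\mid\sigma\big]$$
does not depend on $\sigma$, and $\sum_k\alpha_k\le CL\log|S_K|$. Call $k$ *good* if $\alpha_k\le1/4$. At most $CL\log|S_K|$ levels are not good.

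*Amplification.* Condition on $\sigma$, and suppose that $\sigma(i)$ is good. Each replica other than $i$ lies in a fraction $\ell/(K-1)\le1/L$ of the sets $R$. By (F3),
$$\mathbb P\big(U_i(\sigma(i))\le1/2\mid\sigma\big)\le e^{-L/8}.$$
Realize the swap by $(\sigma,\sigma')$ as in Section 3.2. The pairs $(\sigma,\boldsymbol\theta)$ and $(\sigma',\boldsymbol\theta)$ have the same law, and at most one level has $U_i(k)>1/2$. Therefore $\sigma(i)$ and $\sigma'(i)$ are distinct good levels with probability at most $2e^{-L/8}$. Comparing both levels with $\kappa(\theta_i)$ and using (4), we also get
$$\mathbb P\big(|\sigma(i)-\sigma'(i)|\ge L\big)\le Ce^{-cL}.$$

*Choice of the cut.* The levels up to $K/2$ contain $\lfloor K/(4L)\rfloor$ disjoint runs of length $2L$. For small $c_1$, this exceeds the number of levels that are not good. Some run $\{k_0-L+1,\dots,k_0+L\}$ is therefore entirely good. A replica that crosses the cut above $k_0$ either moves between distinct good levels or jumps by at least $L$. Summing over replicas gives (10).

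Finally, take $F(\boldsymbol\vartheta)=\sum_{k\le k_0}\mathbf 1_A(\vartheta_k)$, which has variance at least $ck_0$. Its mean squared change is at most $k_0\varepsilon$ under $\bigotimes_kp_k$, and at most $k_0^2$ times (10) under each of the two swaps. The gap bound follows. ∎

### 4.5 Discussion and comparison with earlier results

Under Assumptions 1 and 2, WGPT reaches a gap of order $K^{-3}$ with at most $K^5$ permutations, and no set of polynomial size improves this order. The best order over all sets is $K^{-2}$. Reaching it requires $|S_K|\ge(K!)^c$, and sets of size $e^{O(K)}$ already lose a factor $\log K$.

Suppose now that $\varepsilon$ decays faster than every power of $K$. Then Theorem 3 shows that an inverse polynomial gap for UGPT requires $\log|S_K|=\Omega(K/\log^2K)$. The two algorithms therefore differ sharply once the number of permutations is limited, although they use the same swap when $S_K$ is a group.

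The lower bounds in [12] never exceed the smallest gap of the individual kernels, which is $O(\varepsilon)$ here. The bound for WGPT also contains the smallest overlap between two measures $\boldsymbol\mu_\sigma$, which decreases as $S_K$ grows. The bounds in [13, 22] allow more general mode weights than C2. They concern standard PT, however, and say nothing about a restricted set of assignments.

Our theorems concern one fixed set $S_K$, as in [12]. They do not limit schemes that compose different small swaps, such as standard PT or partial Infinite Swapping, in terms of the number of swaps listed. Also, $|S_K|$ is the cost of computing the weights by enumeration, and a structured set may admit a faster method.

## 5 Conclusions and future work

On the multi-modal problems considered here, the optimal efficiency of WGPT is proportional to the logarithm of the number of permutations. An entropy bound gives the upper limit, and sets with $\log|S_K|/\log K$ travelling packets attain it. UGPT must use a subgroup, and needs a nearly exponential one to mix rapidly.

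Three questions remain. We have not determined the sharp exponent in Theorem 3. The variance lower bound in Theorem 2 assumes that the mode is independent of the potential, whereas the gap bounds do not. Finally, we have not treated ladders that are refined until Assumption 1 fails, where the length of the tempering path should take the place of $K$.

## Appendix: Proof of Proposition 5

We use the path method of [4]. Write $S=S_K^{(m)}$ and $\mathcal D=\mathcal D(G)$. A *route* is a sequence of at most $4n$ moves in $S$. By (8), the measures $\nu_\sigma$ along a route are within a constant factor of one another.

Given a weighted family of routes, the *load* of a move is the total weight of the routes using it, counted with multiplicity, divided by its rate. If all loads are at most $\Lambda$, Cauchy–Schwarz gives
$$\frac1{|S|}\sum_{\text{routes }\sigma\to\tilde\sigma}\text{weight}\cdot\Delta(\sigma,\tilde\sigma)\le Cn\Lambda\,\mathcal D.\tag{11}$$
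Using the minimizer for $V_j(\tilde\sigma)$ as a competitor for $V_j(\sigma)$, we also have, for the endpoints of any route,
$$V_j(\sigma)\le2\Delta(\sigma,\tilde\sigma)+C\,V_j(\tilde\sigma).\tag{12}$$

**Step 1: the bottom packet.** Let $j$ be the courier in position 1. For each other courier $j'$, move $j'$ down to position 1, and then move $j$ up to position $n$. Give this route weight $1/(m-1)$.

A step on the route determines the whole route once we specify the phase, which of the two packets is being moved, and the initial position of $j'$. The loads are therefore at most $Cn/m$. The total weight of the routes ending at a given arrangement is at most $n/(m-1)$. By (11) and (12),
$$\mathbb E\,V_{\rm bot}\le C\,\frac{n^2}m\,\mathcal D.\tag{13}$$
This is the first claim.

**Step 2: the other walkers.** For each walker outside position 1, take the route of weight 1 that moves it up to position $n$. The loads are at most $Cn$, and at most $n$ routes end at each arrangement. Together with (13), this gives
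$$\mathbb E\sum_{j\text{ walker}}V_j\le Cn^2\mathcal D.\tag{14}$$

**Step 3: changing the walker of a block.** For a packet $j>m$, let $\sigma^j$ be the arrangement obtained from $\sigma$ by keeping its word and making $j$ the walker of its block. Let $i$ be the current walker of that block. If $i<j$, join $\sigma$ to $\sigma^j$ as follows.

1. Move $i$ by steps until it is immediately below packet $i+1$.
2. Make a handover, so that $i$ becomes straight and $j$ reversed.
3. For $l=i+1,\dots,j-1$ in turn, move $l$ up until it is immediately below packet $l+1$.
4. Move $j$ to the position initially held by $i$.

No move involves position 1. The straight packets stay in increasing order, because in phase 3 packet $l$ passes only walkers. Hence the route stays in $S$, and it has at most $3n+1$ moves.

At any step, delete the packet being moved and record all other packets of its block as blanks. The resulting word of length $n-1$ never changes. Indeed, it is unchanged while one packet moves, and each time the moving packet changes, the old and new ones are adjacent. In particular, the route ends at $\sigma^j$. If $i>j$, use the reverse of the route from $\sigma^j$ to $\sigma$.

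Give each route weight 1. Given a step and which of its two packets is being moved, we know the block, the shortened word, the walkers of the other blocks, and one of $i,j$. There remain at most $b$ choices for the other index and $n$ for the initial position of the walker. A given handover determines $i$, $j$ and the shortened word, so it lies on at most $2n$ routes, and its rate is $1/b$. All loads are thus at most $Cnb$, and
$$\mathbb E\sum_{j>m}\Delta(\sigma,\sigma^j)\le Cn^2b\,\mathcal D.\tag{15}$$

For fixed $j$, the map $\sigma\mapsto\sigma^j$ is at most $b$-to-one, and $j$ is a walker in $\sigma^j$. By (F1), (12), (14) and (15),
$$\mathbb E\,\mathrm{Var}(G\mid\sigma)\le\mathbb E\sum_jV_j\le Cn^2b\,\mathcal D.\tag{16}$$

**Step 4: functions of the arrangement.** We claim that every $f=f(\sigma)$ satisfies
$$\mathrm{Var}(f)\le Cn^2\mathcal D(f).\tag{17}$$
Apply (F1) to the independent choices of the word and of the $m$ block walkers. Every block has at least $b/2$ packets, so by (15) the latter choices contribute at most $Cn^2\mathcal D(f)$.

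For the word, fix the block walkers and condition on the courier in position 1. The remaining letters are in uniformly random order. Exchanging two adjacent ones either is a step or, for two blanks, does nothing. By (F5), the mean conditional variance is at most $Cn^2\mathcal D(f)$.

Exchanging the positions of two couriers is a bijection between the corresponding conditional classes. By Jensen's inequality, the variance of the conditional mean is at most the mean squared change in $f$ when the bottom courier $j$ is exchanged with a uniformly chosen other courier $j'$. This exchange is performed by the route of Step 1, stopped when $j$ reaches the initial position of $j'$. Its contribution is at most $C(n^2/m)\mathcal D(f)$. This proves (17).

**Step 5: conclusion.** Let $\bar G(\sigma)=\nu_\sigma[G(\sigma,\cdot)]$. For a move $\sigma\to\sigma'$ that shifts the replicas in $I$,
$$\bar G(\sigma)-\bar G(\sigma')=(\nu_\sigma-\nu_{\sigma'})[G(\sigma,\cdot)]+\nu_{\sigma'}[G(\sigma,\cdot)-G(\sigma',\cdot)].$$
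The ratio $\nu_{\sigma'}/\nu_\sigma$ depends only on $\mathbf a_I$, and it equals $1+O(1/K)$ by (8). Hence
$$\big(\bar G(\sigma)-\bar G(\sigma')\big)^2\le\frac C{K^2}\,\mathrm{Var}_{\nu_\sigma}\big(\nu_\sigma[G(\sigma,\cdot)\mid\mathbf a_I]\big)+C\Delta(\sigma,\sigma').$$
Summing with the rates and using (F2), we get
$$\mathcal D(\bar G)\le CK^{-2}\,\mathbb E\,\mathrm{Var}(G\mid\sigma)+C\mathcal D.$$
Now (17) and (16) yield
$$\mathrm{Var}(G)=\mathbb E\,\mathrm{Var}(G\mid\sigma)+\mathrm{Var}(\bar G)\le Cn^2b\,\mathcal D\le C\,\frac{K^3}m\,\mathcal D.\qquad∎$$
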